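# A SHORT PROOF OF THE $\theta=1/2$ THEOREM FOR MCMC ON DIFFUSION BRIDGES

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Beskos, Roberts, Stuart and Voss on Langevin proposals for diffusion bridges. The proposals come from an implicit scheme with parameter $\theta\in(0,1]$, with or without preconditioning; the preconditioned scheme also allows $\theta=0$. According to the theorem, the Metropolis-Hastings acceptance probability in equilibrium is almost surely zero when $\theta\neq1/2$, and is positive and explicit when $\theta=1/2$. We read all of these statements, for both proposals, from a single Laplace transform. Only textbook facts about independent normal variables are used. The proof applies to any target equivalent to a non-degenerate centred Gaussian law on an infinite-dimensional separable Hilbert space, and to any measurable nonlinear drift with values in that space.

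*Keywords:* Diffusion Bridge; Metropolis-Hastings; Crank-Nicolson Scheme; Gaussian Measure; Laplace Transform

AMS Subject Classification: 65C05, 60G30

## 1. Introduction

We present an elementary proof of the main theorem of Beskos, Roberts, Stuart and Voss [2, Theorem 4.1], which determines when an implicit discretisation of a Langevin equation gives a non-trivial MCMC sampler on pathspace. The idea is to divide the joint law of the current and proposed paths by the function in the claimed acceptance ratio, and to compute the Laplace transform of the quotient. The nonlinearity cancels, and the theorem can be read from a $2\times2$ covariance matrix.

The target $\Pi$ in [2] is the law of the $\mathbb R^d$-valued diffusion

$$\frac{dx}{du}=Ax-BB^\top\nabla V(x)+B\,\frac{dW}{du},\qquad u\in[0,1],$$

with $B$ invertible, conditioned on both end-points. After subtracting the mean of the linear bridge, it has the form

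$$\frac{d\Pi}{d\tilde\Pi}(x)=\exp\{c-\Phi(x)\},\qquad \tilde\Pi=\mathcal N(0,\mathcal C), \tag{1.1}$$

on $\mathcal H=L^2([0,1],\mathbb R^d)$. Here $c$ is a constant and $\Phi(x)=\langle1,\Psi(x)\rangle$, for a function $\Psi:\mathbb R^d\to\mathbb R$ that is assumed in [2] to have a bounded Lipschitz gradient. Let $\mu$ be the joint law of a path $x\sim\Pi$ and the proposal $y$ made from it, and let $\mu^\top$ be the law of $(y,x)$. The theorem says that $\mu$ and $\mu^\top$ are mutually singular unless the implicitness parameter $\theta$ equals $1/2$. For $\theta=1/2$ they are equivalent, with an explicit density.

The proof in [2] has two separate parts. For equivalence, the Cameron-Martin theorem is applied to the noise, and the resulting density is carried through the proposal map. This compares $\mu$ with a Gaussian law on $\mathcal H\times\mathcal H$, whose symmetry follows from its block covariance operator. For singularity, the quadratic variation of the proposed path is computed, by a different method for each proposal. That part uses the quadratic variation of the Brownian bridge, the equivalence of $\tilde\Pi$ to the Brownian bridge law, and Kakutani's criterion for product measures.

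The later treatments that we know cover parts of the statement. Cotter, Roberts, Stuart and White [5] develop the algorithms for general targets of the form (1.1). For the preconditioned proposal with $\theta=1/2$ there are brief derivations in [10, Section 2.2], without the gradient term, and in [1, Section 2], with it. The second again combines the Cameron-Martin theorem with the symmetric Gaussian law. The same proposals fall within the involution framework of [7]. Cui, Law and Marzouk [6, Theorem 3.1], following Law [9], give sufficient conditions for equivalence for a class of diagonal proposals. They require the non-zero noise coefficients to be bounded away from zero, which excludes the non-preconditioned proposal, and they refer to [2] for the necessity of $\theta=1/2$.

Here one calculation serves both proposals and both halves of the theorem. Quadratic variation, block operators and the transport of densities are not needed, and we do not invoke the theorems of Cameron-Martin, Kakutani or Feldman-Hájek. The proof also covers the non-preconditioned proposal at $\theta=1$, where the argument of [2], as written, divides by $(1-\theta)^2/\theta^2$.

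The ingredients have earlier sources. The weight that we divide by, and the symmetry of the Gaussian law that results, are from [2]. Normalised coordinates are used in [6, 9], and reversibility for product reference laws is verified through coordinates in [8]. The square that we complete is the one behind the formula of Cameron and Martin [4]. Separating Gaussian sequences by their empirical variance is classical, and it plays the part that quadratic variation plays in [2]. Our contribution is the reduction of the whole theorem to the single identity (B.1).

Section 2 records an identity for the scheme in one dimension. Section 3 defines the pathspace proposals and states the results, and Section 4 concludes. Appendix A lists the textbook facts that we use, and Appendix B contains the proofs.

## 2. The One-Dimensional Scheme

Fix $\theta\in[0,1]$. The implicit scheme for the standard Ornstein-Uhlenbeck process, with step $\tau>0$ and forcing $R$, moves $X\in\mathbb R$ to the solution $Y$ of

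$$Y-X+\tau\{(1-\theta)X+\theta Y\}=\sqrt{2\tau}\,R. \tag{2.1}$$

Equivalently $Y=p(\tau)X+q(\tau)R$, where

$$p(\tau)=\frac{1-(1-\theta)\tau}{1+\theta\tau},\qquad q(\tau)=\frac{\sqrt{2\tau}}{1+\theta\tau}>0 .$$

Expanding the squares gives

$$\sigma^2(\tau):=p(\tau)^2+q(\tau)^2=1+(1-2\theta)\Big(\frac{\tau}{1+\theta\tau}\Big)^2. \tag{2.2}$$

Thus $\sigma^2\equiv1$ when $\theta=1/2$. For any other $\theta$, the difference $\sigma^2(\tau)-1$ has the sign of $1-2\theta$, and its absolute value increases with $\tau$.

## 3. The Samplers on Pathspace

We work under the following conditions.

**Assumption 3.1.** *$\mathcal H$ is an infinite-dimensional, separable, real Hilbert space, and:*

- *i) $\mathcal C$ is an injective, positive, self-adjoint, trace-class operator on $\mathcal H$;*
- *ii) $\Pi$ is a probability law of the form (1.1), with $\Phi:\mathcal H\to\mathbb R$ Borel measurable;*
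- *iii) $G:\mathcal H\to\mathcal H$ is Borel measurable.*

The setting of [2] is the case $\Phi(x)=\langle1,\Psi(x)\rangle$, $G(x)=\nabla\Psi(x)$. Under the hypotheses made there, both maps are Lipschitz on $\mathcal H$.

### 3.1. The Proposals in Coordinates

Fix $\Delta t>0$ and $\alpha\in\{0,1\}$. Given $x$, set $h=-\alpha\sqrt{\Delta t/2}\,G(x)$ and draw $\xi\sim\mathcal N(0,\mathcal C)$ independently. The implicit algorithm (IA) and the preconditioned implicit algorithm (PIA) of [2] propose

$$\begin{aligned}
\text{IA:}\quad&y=\mathcal A_\theta x+\mathcal B_\theta(\xi+\mathcal C^{1/2}h),&&\theta\in(0,1],\\
\text{PIA:}\quad&y=p(\Delta t)\,x+q(\Delta t)\,(\xi+\mathcal Ch),&&\theta\in[0,1],
\end{aligned} \tag{3.1}$$

where

$$\mathcal A_\theta=(\mathcal C+\theta\Delta t\,\mathrm I)^{-1}(\mathcal C-(1-\theta)\Delta t\,\mathrm I),\qquad \mathcal B_\theta=\sqrt{2\Delta t}\,(\mathcal C+\theta\Delta t\,\mathrm I)^{-1}\mathcal C^{1/2}.$$

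These are the ranges of $\theta$ for which the proposals are defined in [2]. We write $\mu$ for the law of $(x,y)$ when $x\sim\Pi$.

Let $\{e_j\}$ be an orthonormal basis with $\mathcal Ce_j=\lambda_je_j$ and $\lambda_1\ge\lambda_2\ge\dots>0$. The normalised coordinates of $x,y,\xi$ are

$$X_j=\frac{\langle x,e_j\rangle}{\sqrt{\lambda_j}},\qquad Y_j=\frac{\langle y,e_j\rangle}{\sqrt{\lambda_j}},\qquad Z_j=\frac{\langle \xi,e_j\rangle}{\sqrt{\lambda_j}} .$$

Put $k_j=1$ for IA and $k_j=\lambda_j$ for PIA, and define

$$\tau_j=\Delta t\,k_j/\lambda_j,\qquad g_j=g_j(x)=\sqrt{k_j}\,\langle h,e_j\rangle. \tag{3.2}$$

In both cases $\tau_j\ge\tau_1>0$, and $g(x)\in\ell^2$ for every $x$. Let $p_j,q_j,\sigma_j$ be the values of $p,q,\sigma$ at $\tau_j$. For IA, $p_j$ and $q_j$ are the eigenvalues of $\mathcal A_\theta$ and $\mathcal B_\theta$. Both lines of (3.1) therefore read

$$Y_j=p_jX_j+q_j(Z_j+g_j),\qquad j\ge1. \tag{3.3}$$

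For sequences we write $u\cdot v=\sum_ju_jv_j$ and $|u|^2=u\cdot u$.

### 3.2. The Reweighted Pair of Paths

For any $(x,y)\in\mathcal H\times\mathcal H$, let $R_j=(Y_j-p_jX_j)/q_j$. This is the forcing that takes $X_j$ to $Y_j$ in (2.1) with step $\tau_j$. Let $D$ be the Borel set of pairs for which the series $g\cdot R$ converges. Define

$$\log\rho(x,y)=c-\Phi(x)-\tfrac12|g|^2+g\cdot R\qquad\text{on }D, \tag{3.4}$$

and $\rho=1$ elsewhere. Since $0<\rho<\infty$, the measure

$$\nu(dx,dy)=\rho(x,y)^{-1}\mu(dx,dy)$$

has the same null sets as $\mu$.

**Proposition 3.1.** *Under Assumption 3.1, for either proposal in (3.1), $\mu(D)=1$ and $\nu$ is a probability law. Under $\nu$ the pairs $(X_j,Y_j)$, $j\ge1$, are independent centred Gaussian vectors with covariance matrices*

$$\begin{pmatrix}1&p_j\\p_j&\sigma_j^2\end{pmatrix}. \tag{3.5}$$

**Proof.** Given in Appendix B. □

### 3.3. The Acceptance Probability

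A superscript $\top$ on a measure, function or set denotes the exchange of $x$ and $y$. We write $\approx$ for equivalence and $\perp$ for mutual singularity.

Suppose that the proposal is accepted with probability $a(x,y)$. Started from $\Pi$, two consecutive states have joint law $a\mu$ plus a measure on the diagonal. Hence the chain is reversible exactly when $a\mu$ is symmetric. Tierney's Metropolis-Hastings rule [11], which is the one used in [2], takes $a=1\wedge d\mu^\top/d\mu$ when $\mu\approx\mu^\top$ and $a=0$ when $\mu\perp\mu^\top$. Up to $\mu$-null sets it is the largest $a$ for which $a\mu$ is symmetric, as the proof below also verifies.

**Theorem 3.1** (Beskos, Roberts, Stuart and Voss). *Let Assumption 3.1 hold, and consider either proposal in (3.1), with $\theta$ in the range given there.*

*i) For $\theta\ne1/2$ we have $\mu\perp\mu^\top$, and the Metropolis-Hastings acceptance probability vanishes $\mu$-a.s. For $\theta=1/2$ we have $\mu\approx\mu^\top$, and it is positive $\mu$-a.s.*

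*ii) For $\theta=1/2$ and $\mu$-almost every $(x,y)$, it equals*

$$a(x,y)=1\wedge\frac{\rho(y,x)}{\rho(x,y)}, \tag{3.6}$$

*where $\log\rho(x,y)$ is given by*

$$\begin{aligned}
\text{IA:}\quad&c-\Phi(x)-\frac{\alpha^2\Delta t}4\|G(x)\|^2-\frac\alpha2\langle G(x),y-x\rangle-\frac{\alpha\Delta t}4\langle G(x),\mathcal C^{-1}(y+x)\rangle,\\
\text{PIA:}\quad&c-\Phi(x)-\frac{\alpha^2\Delta t}4\|\mathcal C^{1/2}G(x)\|^2-\frac\alpha2\langle G(x),y-x\rangle-\frac{\alpha\Delta t}4\langle G(x),y+x\rangle .
\end{aligned}$$

*The last term for IA is absent if $\alpha=0$. If $\alpha=1$ it is defined by the series*

$$\langle G(x),\mathcal C^{-1}(y+x)\rangle:=\sum_{j\ge1}\lambda_j^{-1}\langle G(x),e_j\rangle\langle y+x,e_j\rangle, \tag{3.7}$$

*which converges at both $(x,y)$ and $(y,x)$ for $\mu$-almost every pair.*

**Proof.** Given in Appendix B. The two cases correspond to whether or not the diagonal entries of (3.5) are equal. □

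**Remark 3.1.** The law $\nu$ does not depend on $\Phi$ or $G$. Taking both to be zero gives $\rho=1$, so $\nu$ is the Gaussian law called $\tilde\mu$ in [2]. In that paper, (3.7) is read as an $L^2$-limit, with $x$ fixed and $y$ proposed without the nonlinear term. For such $y$ we have $R=Z$, so by (A2) below the series converges both a.s. and in $L^2$, to the same limit. The two definitions therefore agree $\nu$-a.s., and hence $\mu$-a.s.

## 4. Conclusions

In normalised coordinates, IA and PIA are the same recursion (3.3) with different step sizes. After division by $\rho$, the current and proposed paths form a sequence of independent Gaussian pairs, whatever the value of $\theta$. By (2.2), the two members of each pair have equal variance when $\theta=1/2$, which gives the acceptance ratio. Otherwise the variances differ by at least a fixed amount, always in the same direction, and the law of large numbers tells the two paths apart.

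No property of sample paths enters, which is why the result holds on a general Hilbert space under Assumption 3.1. For the same reason, the proof does not yield the quadratic variation formulae of [2, Proposition 4.1]. They are not part of the theorem, although [2] also uses them to interpret its numerical results.

## APPENDIX

### A. Facts on Gaussian Sequences

Call $Z=(Z_j)$ a *standard sequence* if its terms are independent $\mathcal N(0,1)$ variables.

**(A1)** The normalised coordinates of an $\mathcal N(0,\mathcal C)$ variable form a standard sequence. Indeed, by the definition of that law they are centred and jointly Gaussian, with identity covariance.

**(A2)** A series of independent centred variables with summable variances converges a.s. and in $L^2$ [12, Section 12.2]. So if $Z$ is standard and $v\in\ell^2$, then $v\cdot Z$ converges. Its law is the limit $\mathcal N(0,|v|^2)$ of the laws of the partial sums, whence $\mathbb E\,e^{v\cdot Z}=e^{|v|^2/2}$.

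**(A3)** If $Z$ is standard, then $n^{-1}\sum_{j\le n}Z_j^2\to1$ a.s., by the strong law of large numbers [12, Section 7.2].

**(A4)** A probability law on $\mathbb R^n$ whose Laplace transform is finite everywhere is determined by that transform [3, Sections 29 and 30]. A probability law on $\mathcal H\times\mathcal H$ is determined by the finite-dimensional distributions of the coordinates, since the coordinates generate the Borel $\sigma$-algebra.

### B. Proofs

*Proof of Proposition 3.1:*

Fix $x$, so that $g$ is a fixed element of $\ell^2$, and let $y$ be the proposal. By (3.3), $R=Z+g$, and $Z$ is standard by (A1). By (A2), the series $g\cdot R=g\cdot Z+|g|^2$ converges a.s. Hence $\mu(D)=1$ and, almost surely,

$$\rho(x,y)^{-1}=e^{\Phi(x)-c}\,e^{-g\cdot Z-|g|^2/2}.$$

Let $s,t$ be real sequences with finitely many non-zero terms, and set $u_j=q_jt_j$ and $v_j=s_j+p_jt_j$. By (3.3), $s\cdot X+t\cdot Y=v\cdot X+u\cdot(Z+g)$. All integrands below are positive, so we may integrate first over $Z$ and then over $x$:

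$$\begin{aligned}
\int e^{s\cdot X+t\cdot Y}d\nu
&=\int e^{v\cdot X}\;e^{u\cdot g-|g|^2/2}\;\mathbb E\big[e^{(u-g)\cdot Z}\big]\;e^{\Phi(x)-c}\,\Pi(dx)\\
&=e^{|u|^2/2}\int e^{v\cdot X}\,\tilde\Pi(dx)\\
&=e^{(|u|^2+|v|^2)/2}=\exp\Big\{\tfrac12\sum_j\big(s_j^2+2p_js_jt_j+\sigma_j^2t_j^2\big)\Big\}.
\end{aligned} \tag{B.1}$$

The second line uses (1.1), (A2) and the identity $u\cdot g-\frac12|g|^2+\frac12|u-g|^2=\frac12|u|^2$. The third uses (A1) and (A2).

Taking $s=t=0$ shows that $\nu$ has mass one. The last expression in (B.1) is the Laplace transform of independent centred Gaussian pairs with covariances (3.5), so the claim follows from (A4). □

*Proof of Theorem 3.1:*

*The case $\theta\ne1/2$.* For $z\in\mathcal H$, let

$$M(z)=\limsup_{n\to\infty}\frac1n\sum_{j\le n}\frac{\langle z,e_j\rangle^2}{\lambda_j}.$$

By Proposition 3.1, each of $(X_j)$ and $(Y_j/\sigma_j)$ is a standard sequence under $\nu$, so (A3) applies to both. In particular $M(x)=1$, $\nu$-a.s. Since $\tau_j\ge\tau_1$, (2.2) leaves two possibilities:

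- if $\theta<1/2$, then $\sigma_j^2\ge\sigma_1^2>1$ for all $j$, so $M(y)\ge\sigma_1^2>1$, $\nu$-a.s.;
- if $\theta>1/2$, then $\sigma_j^2\le\sigma_1^2<1$ for all $j$, so $M(y)\le\sigma_1^2<1$, $\nu$-a.s.

Thus $\nu$, and with it $\mu$, is carried by the Borel set $S=\{M(x)=1\ne M(y)\}$. As $S\cap S^\top=\emptyset$, we get $\mu\perp\mu^\top$. A symmetric measure $a\mu$ is carried by both $S$ and $S^\top$, so $a=0$, $\mu$-a.s.

*The case $\theta=1/2$.* Now $\sigma_j^2=1$, so (B.1) is symmetric in $s$ and $t$, and $\nu=\nu^\top$ by (A4). Therefore $\mu=\rho\nu$ and $\mu^\top=\rho^\top\nu$. These measures are equivalent, with $d\mu^\top/d\mu=\rho^\top/\rho>0$. This proves (3.6) and completes i). The choice (3.6) makes $a\mu=(\rho\wedge\rho^\top)\nu$ symmetric. It is the largest such choice, because symmetry forces $a\rho=a^\top\rho^\top\le\rho^\top$, $\nu$-a.s.

It remains to write out (3.4). From (3.2),

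$$\tfrac12|g|^2=\frac{\alpha^2\Delta t}4\sum_jk_j\langle G(x),e_j\rangle^2,\qquad \frac{g_j}{\sqrt{2\tau_j}}=-\frac\alpha2\sqrt{\lambda_j}\,\langle G(x),e_j\rangle .$$

From (2.1), $\sqrt{2\tau_j}\,R_j=Y_j-X_j+\frac12\tau_j(Y_j+X_j)$. Multiplying the last two identities gives

$$g_jR_j=-\frac\alpha2\langle G(x),e_j\rangle\langle y-x,e_j\rangle-\frac{\alpha\Delta t}4\,\frac{k_j}{\lambda_j}\,\langle G(x),e_j\rangle\langle y+x,e_j\rangle .$$

The first term on the right sums to $-\frac\alpha2\langle G(x),y-x\rangle$ for every pair. The series of second terms therefore converges on $D$. Setting $k_j=1$ or $k_j=\lambda_j$ gives the two expressions in ii) on $D$. Finally, $\mu(D)=1$ and $\mu\approx\mu^\top$ imply $\mu(D\cap D^\top)=1$. So the series converges, and the expressions hold, at both $(x,y)$ and $(y,x)$ for $\mu$-almost every pair. □
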